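# The sharp Sobolev exponent in the Maximum Principle with differentiability only along the optimal trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pontryagin Maximum Principle with state constraints is known to hold when the vector field of the optimal control is calm and Fréchet differentiable at the points of the optimal trajectory. We keep calmness and require instead that these points be $L^q$-Lebesgue points of the weak gradient, with an integrable bound. In state dimension $n$, the principle then holds for all problems if and only if $n=1$ or $q>n$. For problems without integral cost and state constraints, it holds if and only if $n\le2$ or $q>n$. In the counterexamples the field is divergence free and everywhere Gâteaux differentiable. For planar problems without integral cost and state constraints, and for uniformly fully actuated problems in any dimension, we prove the principle for calm fields that are differentiable in the mean and satisfy a one-sided divergence condition. Uniqueness of trajectories is assumed throughout.

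*Keywords:* Optimal control; Pontryagin Maximum Principle; State constraints; Sobolev vector fields; Michel–Penot subdifferential

## 1. Introduction

We ask how far differentiability of the dynamics can be relaxed in the Maximum Principle for the problem

$$
\begin{cases}
\text{Minimize } \psi_0(x(T))+\int_S^T L(t,x(t),u(t))\,dt,\\
\dot x=f(t,x,u),\quad x(S)=x_0\in\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\\
\psi_j(x(T))\le0\ \ (1\le j\le r_1),\qquad \varphi_j(x(T))=0\ \ (1\le j\le r_2),\\
g_j(t,x(t))\le0\ \text{ on }[S,T]\ \ (1\le j\le l).
\end{cases}\tag{P}
$$

Let $(\bar x,\bar u)$ be a feasible process. We call $\bar f(t,x)=f(t,x,\bar u(t))$ the *reference field*, put $H_\lambda=p^Tf-\lambda L$, and write $\mathbb B$ for the closed unit ball. The Michel–Penot derivative and subdifferential are

$$d^\circ\psi(x,h)=\sup_e\limsup_{s\downarrow0}\frac{\psi(x+se+sh)-\psi(x+se)}s,\qquad \partial^\circ\psi(x)=\{x^*:\ x^*h\le d^\circ\psi(x,h)\ \forall h\}.$$

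Let $A(\cdot)$ be an integrable matrix function, which will be the derivative of $\bar f$ along $\bar x$ in the sense under discussion. We say that **(MP)** holds if there are:

- numbers $\lambda_0,\dots,\lambda_{r_1}\ge0$ and $\gamma_1,\dots,\gamma_{r_2}$, and finite nonnegative measures $\mu_j$ on $I_j=\{t:g_j(t,\bar x(t))=0\}$, not all zero, with $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$;
- elements $x_j^*\in\partial^\circ\psi_j(\bar x(T))$, $y_j^*\in\partial^\circ\varphi_j(\bar x(T))$, and a measurable selection $\xi^*(t)\in\partial_x^\circ L(t,\bar x(t),\bar u(t))$,

such that, for the solution of

$$p^T(t)=-\sum_{j}\lambda_jx_j^*-\sum_j\gamma_jy_j^*+\int_t^T(p^TA-\lambda_0\xi^*)\,ds-\sum_j\int_{[t,T]}D_xg_j(s,\bar x(s))\,d\mu_j,\tag{1.1}$$

the point $\bar u(t)$ maximizes $H_{\lambda_0}(t,\bar x(t),\cdot,p(t))$ over $U$ for a.e. $t$.

The following hypotheses, with some $\varepsilon_0>0$, are those of Shvartsman [9].

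**(H1)** $f$ is measurable in $t$ and continuous in $(x,u)$.

**(H2)** For a.e. $t$, $\bar f(t,\cdot)$ has Fréchet derivative $A(t)$ at $\bar x(t)$. It is also *calm*: for some $k_1\in L^1$,
$$|\bar f(t,x)-\bar f(t,\bar x(t))|\le k_1(t)|x-\bar x(t)|\quad\text{on }\bar x(t)+\varepsilon_0\mathbb B.\tag{1.2}$$

**(H3)** $L$ is measurable in $t$ and continuous in $(x,u)$, and $L(t,\cdot,\bar u(t))$ is $k_2(t)$-Lipschitz on $\bar x(t)+\varepsilon_0\mathbb B$, with $k_2\in L^1$.

**(H4)** All $\psi_j,\varphi_j$ are Lipschitz near $\bar x(T)$.

**(H5)** Each control with $\operatorname{meas}\{u\ne\bar u\}\le\varepsilon_0$ has exactly one trajectory.

**(H6)** $g_j$ and $D_xg_j$ are continuous, and $g_j(T,\bar x(T))<0$.

**(H7)** $f$ and $L$ have an integrable bound on $(\bar x(t)+\varepsilon_0\mathbb B)\times U$.

A *strong local minimizer* is optimal among feasible processes with $\|x-\bar x\|_C$ small. A *Pontryagin local minimizer* is optimal among those with $\|x-\bar x\|_C+\operatorname{meas}\{u\ne\bar u\}$ small. By a *minimizer* we mean a strong local minimizer, or a Pontryagin local minimizer satisfying (H7). Theorem 1.3 of [9] states that every minimizer satisfies (MP) under (H1)–(H6).

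That theorem extends the Łojasiewicz refinement, developed by Sussmann [10] and Arutyunov and Vinter [1], to state constraints and Lipschitz costs. Sussmann [11] treats state constraints with set-valued substitutes for $A(t)$. These results control the error of the linearization uniformly on small balls. For Sobolev fields with bounded divergence, the flow is differentiable in measure or approximately [4,7], but this concerns almost all initial points and gives no information on a prescribed trajectory. The known negative result closest to ours, due to Bressan [3] and Sussmann [12], concerns the transversality condition.

The use of calm functions and Michel–Penot derivatives in [9] suggests that uniformity over directions might be unnecessary for $\bar f$. We test this on the Sobolev scale. Below, $\operatorname{avg}$ denotes the mean value and $1\le q<\infty$.

**(S$_q$)** Inequality (1.2) holds. For a.e. $t$, $\bar f(t,\cdot)$ belongs to $W^{1,q}$ on the interior of $\bar x(t)+\varepsilon_0\mathbb B$, and there is a matrix $A(t)$ such that
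$$\omega_q(t,\varepsilon):=\Big(\operatorname*{avg}_{\bar x(t)+\varepsilon\mathbb B}|D_x\bar f(t,\cdot)-A(t)|^q\Big)^{1/q}$$
is at most $k_1(t)$ for $\varepsilon\le\varepsilon_0$ and tends to $0$ as $\varepsilon\downarrow0$.

As in [9], (P1) is the case $L=0$ without state constraints, and (P2) is the case $\psi_0=0$ without endpoint or state constraints. Our main result is the following classification.

**Theorem 1.1.** *Fix $n\ge1$ and $1\le q<\infty$. Consider the assertion that every minimizer satisfying (H1), (S$_q$) and (H3)–(H6) satisfies (MP).*

*(a) For the class of all problems (P) in $\mathbb R^n$, it is true if and only if $n=1$ or $q>n$. The same holds for the class (P2), and for the class with $L=0$, no endpoint constraints and at most one state constraint.*

*(b) For the class (P1), it is true if and only if $n\le2$ or $q>n$.*

The cases $n=1$ and $q>n$ follow from [9], because (S$_q$) then implies (H2). Thus, for the general problem (P), the Sobolev scale yields nothing beyond [9]. The negative part of Theorem 1.1 holds in a stronger form.

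**Theorem 1.2.** *Consider any of the following cases, all without endpoint constraints:*

*(i) $n\ge2$, $\psi_0=0$, no state constraints;*

*(ii) $n=2$, $L=0$, one state constraint;*

*(iii) $n\ge3$, $L=0$, no state constraints.*

*There is a problem with $U=[0,1]$ and global minimizer $(\bar x,\bar u)=(0,0)$ for which (H1), (S$_n$) and (H3)–(H7) hold but (MP) fails. Its cost and constraint functions are polynomial in $x$. For every $t$, the field $\bar f(t,\cdot)$ is divergence free, smooth off the origin, and has Gâteaux derivative $A(t)=0$ at the origin.*

In these examples every component of $\bar f$ has Michel–Penot subdifferential $\{0\}$ along $\bar x$. Hence that subdifferential cannot replace the derivative of calm dynamics in (1.1).

The positive results need less than (S$_1$).

**(D)** Inequality (1.2) holds, the distributional divergence $\operatorname{div}_x\bar f$ is integrable on the tube $|x-\bar x(t)|<\varepsilon_0$, and for some $A\in L^1$,
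$$\int_S^T\operatorname*{avg}_{z\in\varepsilon\mathbb B}\Big\{\frac{|\bar f(t,\bar x+z)-\bar f(t,\bar x)-Az|}{\varepsilon}+\big(\operatorname{div}_x\bar f(t,\bar x+z)-k_1\big)^+\Big\}\,dt\to0\quad\text{as }\varepsilon\downarrow0.$$

By dominated convergence, (D) holds for every calm field with bounded divergence that is Gâteaux differentiable along $\bar x$. Since (H2) places no condition on the divergence, the next two theorems complement [9] and do not contain it.

**Theorem 1.3.** *Let $n=2$. Under (H1), (D), (H4) and (H5), every Pontryagin local minimizer of (P1) satisfies (MP).*

Write $\Delta f(t,u)=f(t,\bar x(t),u)-\bar f(t,\bar x(t))$, and define $\Delta L$ likewise. Uniform full actuation means the following.

**(H8)** There is $c>0$ such that for a.e. $t$ one can find $w_1,\dots,w_n\in U$ with
$$|\Delta f(t,w_i)|+|\Delta L(t,w_i)|\le 1/c,\qquad |\det(\Delta f(t,w_1),\dots,\Delta f(t,w_n))|\ge c.$$

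For example, (H8) holds for navigation in a current, $\dot x=w(t,x)+u$, if $U$ is a ball and $L$ is bounded.

**Theorem 1.4.** *For any $n$, under (H1), (D), (H3)–(H6) and (H8), every Pontryagin local minimizer of (P) satisfies (MP).*

Two ideas come from the geometry of diffeomorphism groups. Michor and Mumford [8] showed that controlling the divergence prevents the displacement of open sets at small cost, and Lemma 2.2 adapts this idea. Transport by logarithmic cutoffs appears in [2,6], and Section 5.3 adapts the squeezing and transporting scheme of Jerrard and Maor [6].

Section 2 contains auxiliary results on the reference field, and Section 3 treats needle variations. Theorems 1.3 and 1.4 are proved in Section 4. Section 5 constructs the examples.

## 2. Differentiability in the mean and reference arcs

**Lemma 2.1.** *Assume (H1) and (S$_q$). Then (D) holds with a larger $k_1$. If $q>n$ or $n=1$, then (H2) holds. The matrix $A(t)$ is the same in each case.*

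**Proof.** Fix $t$ and put $R(z)=\bar f(t,\bar x+z)-\bar f(t,\bar x)-Az$. This is a continuous Sobolev map with $R(0)=0$. Hence $|R(z)|\le|z|\int_0^1|DR(sz)|\,ds$ for a.e. $z$, and
$$\varepsilon^{-1}\operatorname*{avg}_{\varepsilon\mathbb B}|R|\le\int_0^1\omega_q(t,s\varepsilon)\,ds.$$
The right side is at most $k_1(t)$ and tends to zero. With (1.2) this gives $|A|\le Ck_1$. The function $A$ is measurable, being a limit of means of $D_x\bar f$. For a suitable $C'$ we have $(\operatorname{div}_x\bar f-C'k_1)^+\le|\operatorname{tr}DR|$. Dominated convergence now gives (D).

If $q>n$ or $n=1$, the Sobolev embedding gives $\sup_{\varepsilon\mathbb B}|R|\le C\varepsilon\,\omega_q(t,\varepsilon)=o(\varepsilon)$. $\square$

In Sections 2–4 we assume (H1), (D) and (H3)–(H6). Let $\Phi$ be the fundamental matrix of $A$. The substitution $x=\bar x(t)+\Phi(t)z$ preserves these hypotheses and (H8), with different constants and integrable bounds. It changes the divergence by $-\operatorname{tr}A$, preserves local minimality, and preserves (MP), with $p$ replaced by $\Phi^Tp$. We may therefore assume
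$$\bar x=0,\qquad A=0,\qquad |\bar f(t,x)|\le k_1(t)|x|\ \text{ for }|x|\le\varepsilon_0.\tag{2.1}$$

A *reference arc* is a solution of $\dot z=\bar f(t,z)$. Put $\kappa=\exp\|k_1\|_{L^1}$. By Carathéodory's theorem and Gronwall's lemma, through each $(t,z)$ with $|z|$ small there passes a reference arc defined on $[S,T]$. All such arcs satisfy
$$|z(t)|\le\kappa|z(s)|\quad\text{for all }s,t.\tag{2.2}$$
The divergence condition is used only in the next lemma.

**Lemma 2.2.** *Let $y\in\mathbb R^n$ and $\delta>0$. For every small $\varepsilon>0$ there is a reference arc with $|z(t)/\varepsilon-y|\le\delta$ on $[S,T]$.*

**Proof.** Let $B$ be the open ball with center $y$ and radius $\delta$. Take $\phi\in C_c^\infty(B)$ with $\phi\ge0$ and $\int\phi=1$. For a field $G$ define
$$I(G)=\int_S^T\!\!\int_B\big(|D\phi|\,|G|+\phi\,(\operatorname{div}G-k_1)^+\big)\,dx\,dt.$$
Put $F(t,x)=\bar f(t,\varepsilon x)/\varepsilon$. By (D), $I(F)<1/\kappa$ for all small $\varepsilon$. Fix such an $\varepsilon$.

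Mollify $F$ in $x$ and cut it off outside a neighborhood of $\bar B$. This gives fields $G_\nu$, smooth and compactly supported in $x$, whose derivatives have integrable bounds, such that
$$I(G_\nu)<1/\kappa,\qquad \int_S^T\sup_{\bar B}|G_\nu-F|\,dt\to0.$$
Let $X_t$ be the flow of $G=G_\nu$ from time $S$, and let $J_t$ be its Jacobian determinant. The function
$$a(t,x)=e^{-\int_S^tk_1}\,\phi(X_tx)\,J_t(x)$$
satisfies
$$\partial_ta=e^{-\int_S^tk_1}\big[D\phi\,G+\phi(\operatorname{div}G-k_1)\big](t,X_tx)\,J_t(x).$$

Suppose that every trajectory of $G$ is outside $B$ at some time. Then each $a(\cdot,x)$ vanishes somewhere, so $a(T,x)\le\int_S^T(\partial_ta)^+dt$. Integrating in $x$ and changing variables gives $1/\kappa\le I(G)$, a contradiction.

Thus each $G_\nu$ has a trajectory contained in $B$. By the Arzelà–Ascoli theorem, a subsequence converges to a trajectory of $F$ in $\bar B$. Multiplying it by $\varepsilon$ gives the required arc. $\square$

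## 3. Needle variations

By the theorems of Lusin and Scorza-Dragoni, there are increasing compact sets $E_i\subset[S,T]$, with union of full measure, such that $\bar u$ is continuous on $E_i$ and $f,L$ are continuous on $E_i\times\mathbb R^n\times\mathbb R^m$. We may assume that (2.1) holds on each $E_i$. Let $\mathcal T$ consist of the points of $(S,T)$ that belong to some $E_i$ and are density points of it.

A *needle* is a pair $(\tau,u)\in\mathcal T\times U$. Given finitely many needles, fix one set $E=E_i$ that serves for all their times. To *insert* $u$ on an interval $J$ means to replace $\bar u$ by $u$ on $J\cap E$.

Suppose that $|x(\tau)|=O(\varepsilon)$. Insert finitely many fixed values $u_i$ on consecutive intervals $J_i$ starting at $\tau$, of total length at most $M\varepsilon$. On $[\tau,\tau+M\varepsilon]$ we have $|\dot x|\le C+k_1|x|$ as long as $|x|\le\varepsilon_0$, so $x=O(\varepsilon)$. Continuity on $E$ and the density property then give
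$$x(t)=x(\tau)+\sum_i|J_i\cap[\tau,t]|\,\Delta f(\tau,u_i)+o(\varepsilon),\tag{3.1}$$
$$\int_\tau^{\tau+M\varepsilon}\big[L(t,x,u)-L(t,x,\bar u)\big]dt=\sum_i|J_i|\,\Delta L(\tau,u_i)+o(\varepsilon).\tag{3.2}$$
The remainders are uniform in $t\in[\tau,\tau+M\varepsilon]$, in the lengths, and in bounded $x(\tau)/\varepsilon$. By (H5) and the Arzelà–Ascoli theorem, the trajectory depends continuously on the lengths when they are small.

We also use two standard facts. First, a Lipschitz function satisfies
$$\psi(x)\le\psi(0)+d^\circ\psi(0,x)+o(|x|),\tag{3.3}$$
and $d^\circ\psi(0,\cdot)$ is sublinear and Lipschitz. Second, by the Poincaré–Miranda theorem, a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces orthogonal to the $j$th axis and negative on the other.

For needles $(\tau_k,u_k)$, $1\le k\le N$, and $\sigma\in\mathbb R_+^N$, write
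$$v_k=\Delta f(\tau_k,u_k),\qquad y_\sigma(t)=\sum_{\tau_k\le t}\sigma_kv_k,\qquad c_\sigma=\sum_k\sigma_k\Delta L(\tau_k,u_k).$$
Put $L_t=L(t,\cdot,\bar u(t))$.

**Lemma 3.1.** *Suppose that (MP) fails, and let $\mathcal T'\subset\mathcal T$ have full measure. Then there are needles with times $\tau_1<\dots<\tau_N$ in $\mathcal T'$, a number $\eta>0$, relatively open sets $O_j\supset I_j$, and vectors $\sigma^s\in\mathbb R_+^N$ indexed by $s\in\{-1,1\}^{r_2}$, such that each of the following is at most $-\eta$ for $(y,c)=(y_{\sigma^s},c_{\sigma^s})$:*

*(a) $d^\circ\psi_0(0,y(T))+\int_S^Td^\circ L_t(0,y(t))\,dt+c$;*

*(b) $d^\circ\psi_j(0,y(T))$, for $j\ge1$ with $\psi_j(0)=0$;*

*(c) $D_xg_j(t,0)\,y(t)$, for $t\in O_j$;*

*(d) $d^\circ(s_j\varphi_j)(0,y(T))$, for $1\le j\le r_2$.*

If $r_2=0$, there is just one vector $\sigma^s$.

**Proof.** Take a dense sequence $(w_i)$ in $U$. Let $\mathcal V\subset C([S,T];\mathbb R^n)\times\mathbb R$ be the convex cone of pairs
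$$y(t)=\sum_i\int_S^t\alpha_i(\tau)\Delta f(\tau,w_i)\,d\tau,\qquad c=\sum_i\int_S^T\alpha_i(\tau)\Delta L(\tau,w_i)\,d\tau.$$
Here the sums are finite, and the functions $\alpha_i\ge0$ are bounded, measurable and zero outside one of the compact sets above.

Fix $s$. Expressions (a), (b), (d), and the maximum of (c) over each nonempty $I_j$, are continuous sublinear functionals of $(y,c)$. Suppose that no point of $\mathcal V$ makes all of them negative. By convex separation, some convex combination of them is nonnegative on $\mathcal V$. By the Moreau–Rockafellar theorem, this remains true when each functional is replaced by a suitable linear minorant.

These minorants are given by Michel–Penot subgradients, measurable selections of $\partial^\circ L_t(0)$, and probability measures on $I_j$; see [5]. Since $\partial^\circ(s_j\varphi_j)=s_j\partial^\circ\varphi_j$, we obtain a nontrivial collection of multipliers. With $p$ defined by (1.1), Fubini's theorem gives
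$$\sum_i\int_S^T\alpha_i(\tau)\big[\lambda_0\Delta L(\tau,w_i)-p^T(\tau)\Delta f(\tau,w_i)\big]d\tau\ge0$$
for all admissible $\alpha_i$. This implies (MP), a contradiction.

Hence, for each $s$, some element of $\mathcal V$ makes all the functionals negative. By continuity, (c) is bounded above by a negative constant on a neighborhood $O_j$ of $I_j$. These $2^{r_2}$ elements involve finitely many $w_i$ and one compact set $E$.

Partition $[S,T]$ into short intervals. For every $i$ and every interval $J$ with $|J\cap E|>0$, choose a time in $J\cap E\cap\mathcal T'$, keeping all chosen times distinct. Give this needle the value $w_i$ and, for each $s$, the corresponding weight $\int_J\alpha_i$. As the mesh tends to zero, $y_{\sigma^s}\to y$ uniformly and $c_{\sigma^s}\to c$, by uniform continuity on $E$. The strict inequalities therefore persist. $\square$

## 4. The proof of the Maximum Principle under hypothesis (D)

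### 4.1. Problem (P1) in the plane

As Section 5 shows, the endpoint of a needle variation need not have the first-order expansion predicted by $A$. We use its angular position instead.

Identify $\mathbb R^2$ with $\mathbb C$. A *marked needle* is a triple $(\tau,u,\theta)$, where $(\tau,u)$ is a needle, $v=\Delta f(\tau,u)\ne0$, and $\theta\in\mathbb R$ is an argument of $v$. Let $x^\sigma$ be the trajectory obtained by inserting $u$ on $[\tau,\tau+\sigma]$. By (3.1) and (2.2), for small $\sigma>0$ and $t\ge\tau+\sigma$,
$$\frac{|v|}{2\kappa}\,\sigma\le|x^\sigma(t)|\le2\kappa|v|\,\sigma.\tag{4.1}$$
Thus $x^\sigma(t)$ has an argument $\theta^\sigma(t)$, continuous in $(\sigma,t)$, such that
$$\theta^\sigma(\tau+\sigma)\to\theta\ \text{ as }\sigma\downarrow0,\qquad|\partial_t\theta^\sigma|\le k_1.\tag{4.2}$$

**Lemma 4.1.** *For every $t_*\in(\tau,T]$ there is a sequence $\sigma_i\downarrow0$ with $\theta^{\sigma_i}(t_*)\to\theta$.*

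**Proof.** Suppose not. By continuity in $\sigma$, and after a reflection if necessary, there is $\delta\in(0,1)$ such that $\theta^\sigma(t_*)>\theta+3\delta$ for all small $\sigma$.

For small $\varepsilon$, Lemma 2.2 gives a reference arc $z$ with a continuous argument $\vartheta$ satisfying
$$\varepsilon/2<|z(t)|<2\varepsilon,\qquad\theta+\delta<\vartheta(t)<\theta+3\delta.$$
Fix $M>4\kappa\max(|v|,|v|^{-1})$. On the rectangle $[\varepsilon/M,M\varepsilon]\times[\tau+M\varepsilon,t_*]$ consider the map
$$(\sigma,t)\mapsto\big(|x^\sigma(t)|-|z(t)|,\ \theta^\sigma(t)-\vartheta(t)\big).$$
By (4.1), its first component is negative for $\sigma=\varepsilon/M$ and positive for $\sigma=M\varepsilon$. For small $\varepsilon$, its second component is negative at $t=\tau+M\varepsilon$ by (4.2), and positive at $t=t_*$. The map therefore has a zero $(\sigma,t)$.

Following $x^\sigma$ up to time $t$ and $z$ afterwards gives a trajectory for the same control. By (H5), $x^\sigma=z$ on $[t,T]$. Hence $\theta^\sigma(t_*)=\vartheta(t_*)<\theta+3\delta$, a contradiction. $\square$

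For $\varepsilon_1>0$, let $\mathcal R$ be the set of $\zeta\in\mathbb C$ such that $e^\zeta=x(T)$ for some process with $\|x\|_C+\operatorname{meas}\{u\ne\bar u\}\le\varepsilon_1$. The endpoint constraints are not imposed here. Each marked needle determines a path component of $\mathcal R$, namely the one containing $\log|x^\sigma(T)|+\mathrm i\,\theta^\sigma(T)$ for all small $\sigma$.

**Lemma 4.2.** *Marked needles with $\tau_1<\tau_2$ and $|\theta_1-\theta_2|<\pi$ determine the same component.*

**Proof.** Put $\nu=e^{\mathrm i(\theta_1+\theta_2)/2}$. The real inner products $\langle\nu,v_1\rangle$ and $\langle\nu,v_2\rangle$ are positive. Fix $M$ with $M\langle\nu,v_2\rangle>2\kappa|v_1|$. By Lemma 4.1, we can let $\varepsilon\downarrow0$ along a sequence for which $\theta_1^\varepsilon(\tau_2)\to\theta_1$.

Insert both needles, letting their lengths $(\sigma_1,\sigma_2)$ run along the polygonal path
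$$(\varepsilon,0)\longrightarrow(\varepsilon,M\varepsilon)\longrightarrow(0,M\varepsilon).$$
At time $t_0=\tau_2+M\varepsilon$, formula (3.1) gives
$$x(t_0)=x_1^{\sigma_1}(\tau_2)+\sigma_2v_2+o(\varepsilon).$$
Consequently $\langle\nu,x(t_0)\rangle>0$ along the whole path when $\varepsilon$ is small. On the first segment this follows from (4.1) and the choice of the sequence. On the second it follows from (4.1) and the choice of $M$.

Assign to $x(t_0)$ the argument within $\pi/2$ of $(\theta_1+\theta_2)/2$. At the two ends of the path, this argument is $\theta_1+o(1)$ and $\theta_2+o(1)$. By (4.2), it therefore equals $\theta_1^\varepsilon(t_0)$ and $\theta_2^{M\varepsilon}(t_0)$, respectively.

None of these trajectories vanishes on $[t_0,T]$, by (2.2). Continuing their arguments to time $T$ gives a path in $\mathcal R$ between the two components. $\square$

**Proof of Theorem 1.3.** If $r_2\ge2$, any three subgradients $x_0^*,y_1^*,y_2^*$ are linearly dependent, and (MP) holds with $p=0$. Assume that $r_2\le1$ and that (MP) fails. Apply Lemma 3.1, and let $K$ be the convex cone generated by $v_1,\dots,v_N$. Call $j$ *active* if $j=0$ or $\psi_j(0)=0$.

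If $r_2=0$, we obtain $y\in K$ with $d^\circ\psi_j(0,y)<0$ for all active $j$. Let $a=b$ be an argument of $y$.

If $r_2=1$, we obtain two such vectors $y_\pm\in K$, which also satisfy $d^\circ(\pm\varphi_1)(0,y_\pm)<0$. They are not oppositely directed, since $d^\circ\psi_0(0,\cdot)$ is sublinear. They are not equally directed, by (3.3). Choose their arguments $a<b$ with $b-a<\pi$.

In both cases, every nonzero vector with argument in $[a,b]$ belongs to $K$ and makes $d^\circ\psi_j(0,\cdot)$ negative for all active $j$.

Let $\Theta\subset\mathbb R$ be the discrete set of all arguments of the nonzero $v_k$. If two consecutive elements of $\Theta$ differ by at least $\pi$, no nonzero vector of $K$ has an argument strictly between them, because all $v_k$ lie in the complementary convex sector. Put
$$\theta'=\max(\Theta\cap(-\infty,a]),\qquad\theta''=\min(\Theta\cap[b,\infty)).$$
Each open gap of $\Theta$ between $\theta'$ and $\theta''$ meets $[a,b]$, so it is shorter than $\pi$. By Lemma 4.2, needles with marks $\theta'$ and $\theta''$ determine the same component of $\mathcal R$. By Lemma 4.1, for any $\delta,\varepsilon_1>0$, the set $\mathcal R$ contains a path from $\{\operatorname{Im}\zeta<a+\delta\}$ to $\{\operatorname{Im}\zeta>b-\delta\}$.

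Choose first $\delta$ and then $\varepsilon_1$ small. If $r_2=0$, the path contains a point with $|\operatorname{Im}\zeta-a|\le\delta$. If $r_2=1$, a subpath crosses the strip $a+\delta\le\operatorname{Im}\zeta\le b-\delta$ while staying in it. By (3.3), $\varphi_1(e^\zeta)$ has opposite signs at the ends of this subpath, so it vanishes at some point of it.

In either case, (3.3) shows that $e^\zeta$ satisfies all endpoint constraints and that $\psi_0(e^\zeta)<\psi_0(0)$. This contradicts local minimality. $\square$

### 4.2. Fully actuated problems with state constraints

**Proof of Theorem 1.4.** Suppose that (MP) fails. Apply Lemma 3.1 with $\mathcal T'$ the set of times in $\mathcal T$ at which (H8) holds. Let $\Sigma$ be the convex hull of the $\sigma^s$. The bounds for (a)–(c) hold throughout $\Sigma$. We choose first $\rho\in(0,1)$ and then $\varepsilon$ small. Constants $C$ depend on neither.

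Choose $\tau_{N+1}\in\mathcal T'$ with $\tau_{N+1}>\tau_N$ and $\int_{\tau_{N+1}}^Tk_1\le\rho^2$. Take any $u_{N+1}\in U$ and set $\sigma_{N+1}=0$. For $k\le N+1$, let $w_{k1},\dots,w_{kn}$ be given by (H8) at $\tau_k$, and let $V_k$ have columns $\Delta f(\tau_k,w_{ki})$. Then $|V_k|+|V_k^{-1}|\le C$. With $\mathbf 1=(1,\dots,1)^T$, define
$$b_k(\sigma)=\sum_{i\le k}(\sigma_iv_i+\rho V_i\mathbf 1).$$
Thus $|b_k(\sigma)-y_\sigma(\tau_k)|\le C\rho$.

*The endpoint.* Map $[-1,1]^{r_2}$ into $\Sigma$ by multi-affine interpolation of the $\sigma^s$. On the face $s_j=\pm1$, Lemma 3.1(d), convexity and (3.3) give $\pm\varphi_j(\varepsilon b_{N+1}(\sigma))<0$. By the Poincaré–Miranda theorem, there is $\sigma(\varepsilon)\in\Sigma$ for which $\varepsilon b_{N+1}(\sigma(\varepsilon))$ satisfies all equality constraints. Pass to a sequence $\varepsilon\downarrow0$ along which $\sigma(\varepsilon)\to\sigma\in\Sigma$.

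*The arcs.* Put $z_0=0$. For $1\le k\le N$, Lemma 2.2 gives reference arcs with $|z_k/\varepsilon-b_k(\sigma)|\le\rho^2$. Let $z_{N+1}$ be a reference arc ending at $\varepsilon b_{N+1}(\sigma(\varepsilon))$. By (2.1), (2.2) and the choice of $\tau_{N+1}$,
$$|z_{N+1}/\varepsilon-b_{N+1}(\sigma)|\le C\rho^2\quad\text{on }[\tau_{N+1},T].$$

*Joining the arcs.* Put $M=\max_k\sigma_k+2n$ and $t_k=\tau_k+M\varepsilon$. Suppose that the control has been chosen up to $\tau_k$, with $x(\tau_k)=z_{k-1}(\tau_k)$. Insert $u_k,w_{k1},\dots,w_{kn}$ consecutively, with lengths $\varepsilon\sigma_k,\varepsilon\beta_1,\dots,\varepsilon\beta_n$, where $\beta\in[0,2\rho]^n$. By (3.1),
$$\varepsilon^{-1}V_k^{-1}\big(x(t_k)-z_k(t_k)\big)=\beta-\rho\mathbf 1+e(\beta),$$
where $e$ is continuous and $|e|\le C\rho^2+o(1)<\rho$. The Poincaré–Miranda theorem gives $\beta$ with $x(t_k)=z_k(t_k)$. By (H5), the trajectory then follows $z_k$ until the next insertion.

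*Feasibility and cost.* After $N+1$ steps we have a process that satisfies the equality constraints. Outside the intervals $[\tau_k,t_k]$, the point $x(t)/\varepsilon$ is within $C\rho$ of $y_\sigma(t)$. On $[\tau_k,t_k]$ it is within $C\rho$ of the segment $[y_\sigma(\tau_k-),y_\sigma(\tau_k)]$.

Since $O_j$ is open, Lemma 3.1(c) also applies to left limits. On a fixed compact neighborhood of $I_j$ inside $O_j$, we therefore have
$$g_j(t,x(t))\le\varepsilon(-\eta+C\rho+o(1))<0.$$
Elsewhere $g_j(t,0)$ is bounded above by a negative constant. Thus the state constraints hold. The endpoint inequalities follow from Lemma 3.1(b) and (3.3).

Finally, (3.2), (H3) and Fatou's lemma give
$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\int_S^T\big[L(t,x,u)-L(t,0,\bar u)\big]dt\le\int_S^Td^\circ L_t(0,y_\sigma(t))\,dt+c_\sigma+C\rho.$$
By Lemma 3.1(a) and (3.3), the cost changes by at most $\varepsilon(-\eta+C\rho+o(1))<0$. Since $\|x\|_C+\operatorname{meas}\{u\ne\bar u\}=O(\varepsilon)$, this contradicts local minimality. $\square$

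## 5. The counterexamples

Let $n\ge2$. For a smooth function $h$ and indices $i\ne k$, put
$$X_{ik}[h]=\partial_k(x_kh)\,e_i-\partial_i(x_kh)\,e_k.$$
This field is divergence free. It equals $he_i$ on $\{x_k=0\}$ and wherever $Dh=0$. Moreover,
$$|X_{ik}[h]|\le|h|+|x_k||Dh|,\qquad|DX_{ik}[h]|\le C\big(|Dh|+|x_k||D^2h|\big).\tag{5.1}$$

A *$\delta$-cutoff* is a smooth function $\chi:\mathbb R^n\to[0,1]$, supported in $\{|x|<\delta\}$ and equal to $1$ on some ball $\rho\mathbb B$, such that
$$|x||D\chi|\le1,\qquad\big\||D\chi|+|x||D^2\chi|\big\|_{L^n}\le\delta.$$
We call $\rho>0$ its *core radius*. To construct one, take a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set $\chi(x)=\beta(M^{-1}\log(\delta/|x|))$. The two quantities above are at most $C/M$ and $CM^{1/n-1}$, so a large $M$ works.

Put $d_j=2^{-|j|-4}$ for $j\in\mathbb Z$.

**Lemma 5.1.** *Let $G_j$, $j\in\mathbb Z$, be uniformly bounded smooth fields on $[0,1]\times\mathbb R^n$, divergence free in $x$. Assume that $\sup_t\|D_xG_j(t,\cdot)\|_{L^n}\to0$ as $j\to+\infty$. Assume also that, for some function $c(t)$, each $G_j(t,\cdot)$ is supported in*
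$$\{x_1\ge1/2,\ |x|\le4,\ |x_n-c(t)x_1|\le2d_j\}.$$
*Then $G(t,x)=\sum_j2^{-j}G_j(t,2^jx)$ is continuous, smooth for $x\ne0$, divergence free, and of class $W^{1,n}_{\rm loc}$ in $x$. It satisfies*
$$|G(t,x)|\le C|x|,\qquad\sup_t\operatorname*{avg}_{\varepsilon\mathbb B}|D_xG|^n\to0\quad\text{as }\varepsilon\downarrow0.$$
*Its push-forward under $Q(x)=x+x_1^2e_n$ has the same properties, with the first bound holding locally, and has Gâteaux derivative zero at the origin.*

**Proof.** The $j$th term is supported where $2^{-j-1}\le|x|\le2^{2-j}$, so the supports have bounded overlap. Its gradient has $L^n$ norm $2^{-j}\|D_xG_j\|_{L^n}$. The series therefore converges locally uniformly and in $W^{1,n}_{\rm loc}$, and
$$\|D_xG\|_{L^n(\varepsilon\mathbb B)}\le4\varepsilon\sup_{2^{-j}\le2\varepsilon}\|D_xG_j\|_{L^n}=o(\varepsilon).$$
This proves the assertions about $G$.

The diffeomorphism $Q$ preserves volume, and the push-forward is given by $\tilde G(t,Qx)=DQ(x)G(t,x)$. Thus $\tilde G$ is divergence free, and $|D\tilde G(t,Qx)|\le C(|D_xG(t,x)|+|x|)$ near the origin.

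On the support of the $j$th term, $|x_n-c(t)x_1|\le2^{-2j-3}\le x_1^2/2$. Hence $\tilde G$ vanishes unless
$$x_1>0,\qquad x_1^2/2\le x_n-c(t)x_1\le3x_1^2/2.$$
Every line through the origin misses this set near the origin. $\square$

In each example, $S=0$, $x_0=0$, $U=[0,1]$, and $f=ue_1$ for $0\le t<1$. On each subsequent unit interval, $f$ is zero or a time translate of a field $G$ from Lemma 5.1. Trajectories exist and are unique, because these fields are smooth off the origin and bounded by $C|x|$. After time $1$, the trajectory is determined by
$$x(1)=re_1,\qquad r=\int_0^1u\,dt\in[0,1].$$

We describe the examples in these coordinates and then transform the whole problem by $Q$. Since $Q(0)=0$ and $DQ(0)$ is the identity, this affects neither optimality nor (MP). Lemma 5.1 supplies the regularity stated in Theorem 1.2. It remains to check that $(0,0)$ is optimal and that (MP) fails with $A=0$.

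### 5.1. Problem (P2)

Choose $\delta_j$-cutoffs $\chi_j$ with $\delta_j\le d_j$, and put
$$R_j(t,x)=X_{1n}[\chi_j]\big(x-(1+t)e_1\big).$$
By (5.1), Lemma 5.1 applies with $c=0$ and gives a field $R$. At each time its terms have disjoint supports.

The positive $x_1$-axis is invariant, and the curves $2^{-j}(1+t)e_1$ are trajectories. Since the flow preserves order on the axis, two successive applications of $R$ take any $r\in[2^{-j},2^{1-j})$ to a point with abscissa at least $2^{2-j}\ge2r$.

Let $T=4$, and use the fields $R,R,0$ after time $1$. Set $L=-3u$ on $[0,1)$, $L=2x_1$ on $[3,4]$, and $L=0$ otherwise. Every process has cost at least $-3r+4r\ge0$, so $(0,0)$ is optimal.

In (MP) we would have $\lambda_0>0$ and $p=-2\lambda_0e_1$ on $[0,1)$. There $H_{\lambda_0}=\lambda_0u$, which is not maximal at $u=0$. This proves Theorem 1.2(i).

### 5.2. A planar problem with one state constraint

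Let $n=2$. Choose $d_j$-cutoffs $\tilde\chi_j$ with core radii $\rho_j$, and put
$$K_j(t,x)=X_{21}[\tilde\chi_j](x-e_1-te_2).$$
Lemma 5.1 applies with $c(t)=t$. The resulting field $K$ translates each disk $B_j=2^{-j}(e_1+\rho_j\mathbb B)$ by $2^{-j}e_2$, into the half-plane $\{2x_2>x_1\}$. The field $K^-(t,x)=-K(1-t,x)$ is of the same type and reverses the flow of $K$.

Construct $R$ as in Section 5.1, with $\delta_j\le\min(\rho_j,\rho_{j-1})$.

**Claim.** *The flow of $R$ takes every point of the positive $x_1$-axis outside $\bigcup_jB_j$ into $\bigcup_jB_j$.*

Such a point has abscissa $r$ with $2^{-j}<r<2^{1-j}(1-\rho_{j-1})$ for some $j$. Put
$$b(t)=\max\{r,\ 2^{-j}(1+t+\delta_j)\}.$$
Since $b(t)<2^{1-j}(1+t-\delta_{j-1})$, the point $b(t)e_1$ lies between the supports of terms $j$ and $j-1$. Hence $R(t,b(t)e_1)=0$. As $b$ is nondecreasing, it is a supersolution of the equation on the axis. The trajectory therefore satisfies $2^{-j}(1+t)\le x_1(t)\le b(t)$. At $t=1$ its abscissa lies in $[2^{1-j},2^{1-j}(1+\delta_j/2)]$, so it ends in $B_{j-1}$. This proves the claim.

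Let $T=6$, and use the fields $K,K^-,R,K,0$ after time $1$. Set
$$\psi_0=-x_1,\qquad g_1(t,x)=2x_2-x_1-\operatorname{dist}(t,[2,5]).$$
If $re_1\in\bigcup_jB_j$, the state constraint is violated at $t=2$. For every other $r>0$, it is violated at $t=5$. Thus $(0,0)$ is the only feasible process.

In (MP) we would have $H_{\lambda_0}=\big(\lambda_0+\mu_1([2,5])\big)u$ on $[0,1)$. The maximum condition then forces both multipliers to vanish. This proves Theorem 1.2(ii).

### 5.3. Problem (P1) in dimension at least three

Write $x=(x_1,x_2,x')$ with $x'\in\mathbb R^{n-2}$. We construct two fields tangent to the plane $\Pi=\{x'=0\}$. The first raises points near a fine grid of vertical lines. The second moves the remaining points close to that grid.

*The vertical field.* Let $\Gamma_j=\{1,1+d_j,\dots,2-d_j\}$. Choose $d_j^2$-cutoffs $\chi_j$ with core radii $\rho_j$, and put
$$Y_j(t,x)=\sum_{a\in\Gamma_j}X_{2n}[\chi_j](x-ae_1-te_2).$$
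The summands have disjoint supports. Thus $|Y_j|\le2$ and $\|D_xY_j\|_{L^n}\le Cd_j$. Lemma 5.1 gives a field $Y$, which on $\Pi$ is a nonnegative multiple of $e_2$.

Let $\rho_j'=\min(\rho_j,\rho_{j-1})$. Scalar comparison on vertical lines gives the following property.

**(\*)** If a point of $\Pi$ has $x_2\ge0$ and $\operatorname{dist}(2^jx_1,\Gamma_j\cup\{2\})\le\rho'_j$, then the flow of $Y$ takes it to height $x_2\ge2^{-j}$.

The grid point $2$ is handled by the term with index $j-1$.

*The horizontal field.* Take a nonnegative $\phi\in C_c^\infty((0,2)\times\{|x'|<1\})$ with $\phi=3$ on $[1/2,1]\times\{0\}$. Define
$$h_N(s,x')=\sum_{k=1}^N2^{-k/2}\big[\phi(2^ks,2^kx')+\phi(2^k(1-s),2^kx')\big].$$
This function has compact support in $(0,1)\times\{|x'|<1\}$. Uniformly in $N$, we have $|h_N|+|x'||Dh_N|\le C$ and
$$\big\||Dh_N|+|x'||D^2h_N|\big\|_{L^n(\mathbb R^{n-1})}\le C\sum_{k\ge1}2^{k/2-k(n-1)/n}\le C.\tag{5.2}$$
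The series converges because $n\ge3$.

For $k\le N$, we have $h_N(s,0)\ge3\cdot2^{-k/2}$ on $[2^{-k-1},2^{-k}]$ and on its reflection about $1/2$. Hence the solution of $\dot s=h_N(s,0)$ travels from $2^{-N-1}$ to $1-2^{-N-1}$ in time at most
$$\tfrac13\sum_{k\ge1}2^{-k/2}<1.\tag{5.3}$$

Choose $N_j$ with $2^{-N_j}\le\rho'_j$, and a nonnegative $\zeta\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$. Put
$$Z_j=X_{1n}\Big[d_j\,\zeta(x_2)\sum_{a\in\Gamma_j}h_{N_j}\Big(\frac{x_1-a}{d_j},\frac{x'}{d_j}\Big)\Big].$$
There are $1/d_j$ summands, with disjoint supports. By (5.1) and (5.2),
$$|Z_j|\le Cd_j,\qquad\|DZ_j\|_{L^n}^n\le Cd_j^{-1}d_j^{\,n-1}=Cd_j^{\,n-2}\to0.$$
Lemma 5.1 gives a field $Z$. On $\Pi$, its flow preserves $x_2$ and each strip $\{a\le2^jx_1\le a+d_j\}$.

*The problem.* Let $T=4$, use the fields $Y,Z,Y$ after time $1$, and set $\psi_0=2x_2-x_1$.

Given $r>0$, choose $j$ and $a\in\Gamma_j$ with $2^jr\in[a,a+d_j]$. The trajectory stays in the corresponding strip of $\Pi$, and $x_2$ never decreases. Suppose that $x_2(2)<2^{-j}$. Then (\*) implies $2^jr>a+\rho'_j$. By (5.3),
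$$a+d_j-\rho'_j\le2^jx_1(3)\le a+d_j,$$
so (\*) applies on the last time interval.

In all cases, therefore, $x_2(4)\ge2^{-j}$ and $x_1(4)\le2^{1-j}$. Every process has nonnegative cost, and $(0,0)$ is optimal. In (MP) we would have $\lambda_0>0$ and $p=\lambda_0(e_1-2e_2)$. Then $H_{\lambda_0}=\lambda_0u$ on $[0,1)$, which is not maximal at $u=0$. This completes the proof of Theorem 1.2. $\square$

**Remark 5.2.** The divergence conditions in (D) cannot be omitted from Theorem 1.3. With $R$ from Section 5.1, consider the planar field $R(t,x_1e_1)$. It is calm. Its derivative in the mean at the origin is zero, because at scale $2^{-j}$ it is supported on strips of relative width $O(d_j)$. Use $\dot x=u(e_1+e_2)$ on $[0,1)$, apply this field twice, and minimize $2x_1-3x_2$ at time $3$. The cost is at least $4r-3r\ge0$, while again $H_{\lambda_0}=\lambda_0u$ on $[0,1)$.

**Proof of Theorem 1.1.** If $n=1$ or $q>n$, apply Lemma 2.1 and [9, Theorem 1.3]. For (P1) with $n=2$, apply Lemma 2.1 and Theorem 1.3 above. In every remaining case $q\le n$, so (S$_n$) implies (S$_q$) by Hölder's inequality, and Theorem 1.2 supplies a counterexample. $\square$
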